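# Prescribed Error Sequences for Minimax Feature Extraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jones's minimax feature extraction is designed to give discriminants whose errors do not increase. We prove a converse. Fix the priors, a positive Bayes error $e_*$, and a number $e^*>e_*$ below both priors. There is a single problem, with a model consisting of the mixtures of 25 pairs of densities, in which every non-increasing sequence in $(e_*,e^*]$ is the error sequence for some initial discriminant. We also show that, when the dual problems have unique solutions, the number of past discriminants that must be retained to guarantee termination is of the order of the dimension of the model.

## I. Introduction

An observation in $R^d$ comes from one of two classes, with priors $\alpha$ and $1-\alpha$ $(0<\alpha<1)$ and densities $p_1$ and $p_2$. All our densities are bounded, continuous and everywhere positive. It is convenient to absorb the priors and call $P=(P_1,P_2)=(\alpha p_1,(1-\alpha)p_2)$ a *pair*. The error of a discriminant $L:R^d\to R$ and the Bayes error are

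$$\mathcal E(L;P)=\inf_\tau\Big[\int_{L>\tau}P_1+\int_{L\le\tau}P_2\Big],\qquad F(P)=\int\min(P_1,P_2).$$

The *dual problem* of Jones [1] is to maximize $F$ over a given set of pairs.

Section V of [1] applies this problem to feature extraction. The true pair $Q$ is unknown, but lies in a known compact convex set $\Delta$. The two class distributions of any chosen discriminant $L$ are taken to be known exactly. Thus $Q$ is known to lie in

$$\Delta(L)=\Big\{P\in\Delta:\ \int f(L)\,(P-Q)=(0,0)\ \text{ for all bounded Borel } f\Big\}.$$

Starting from $L_0$, one lets $P^{n+1}$ solve the dual problem for $\Delta(L_n)$ and takes its log likelihood ratio as $L_{n+1}$. We use the equivalent discriminant $R_P=P_2/P_1$. A step is called *regular* if its dual problem has exactly one solution, and this solution satisfies $P_1\ne P_2$ almost everywhere.

Theorem 3 of [1] states that the errors $\mathcal E(L_n;Q)$ are non-increasing. One might expect more when $\Delta$ is a finite mixture model, such as a rate of convergence, or a guarantee that a long pause in the errors is final. We show that nothing of this kind holds.

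Given $0<e_*<e^*<\min(\alpha,1-\alpha)$, we construct one set $\Delta$, the convex hull of 25 pairs, and one $Q\in\Delta$ with $F(Q)=e_*$. By changing only $L_0$ we obtain every non-increasing sequence in $(e_*,e^*]$ as the sequence of errors. Every step is regular, so the behavior is not caused by ties or by a poor choice among solutions.

A natural remedy is to retain the constraints from the last $m$ discriminants. When solutions are unique, this forces termination if $\dim\Delta\le m$. We show that in dimension $4m+5$ it still permits every strictly decreasing error sequence in an interval that depends on $m$ and $\alpha$.

We know of no later analysis of Jones's procedure. For the general duality between least favorable distributions and minimax rules see Grünwald and Dawid [2]. Minimax selection from a fixed finite list of features is treated in [3], [4]. The form of our main statement follows the theorem of Greenbaum, Pták and Strakoš [5] on GMRES, where the sequence is finite and the problem is built to fit it. The slow rates of Devroye [6] concern sample size, which plays no part here.

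Section II contains two lemmas. In Section III we make the procedure follow a prescribed dynamical system and deduce the main result. Section IV treats procedures with memory.

## II. Consistent Pairs and Spherical Shells

We first verify Jones's inequality at a regular step. Let $P'$ solve the dual problem for $\Delta(L)$ and put $S'=\{P'_2>P'_1\}$. By dominated convergence, the derivative of $F$ at $P'$ along the segment toward $Q$ is $\int_{S'}Q_1+\int_{S'^c}Q_2-F(P')$. This cannot be positive, so

$$\mathcal E(R_{P'};Q)\le F(P')\le\mathcal E(L;P')=\mathcal E(L;Q).\tag{1}$$

**Lemma 1.** Let $S=\{L>\tau\}$. The solutions of the dual problem for $\Delta(L)$ are the minimizers over $\Delta(L)$ of

$$G_S(P)=\int_S(P_1-P_2)^++\int_{S^c}(P_2-P_1)^+ .$$

**Proof.** We have $F(P)+G_S(P)=\int_SP_1+\int_{S^c}P_2$, which is constant on $\Delta(L)$. ∎

Our examples are perturbations of the standard normal density $\varphi$ on $R^d$, $d\ge2$. Put $\omega=x/|x|$, and let $u(x)$ be the normal probability of the centered ball of radius $|x|$. Under $\varphi$, the variables $u$ and $\omega$ are independent and uniform.

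Divide $R^d$ into the $M$ *shells* $\{k-1<Mu<k\}$, $1\le k\le M$. The function $\chi=\sin^2(M\pi u)$ is positive on each shell and has the same distribution on each. It vanishes on their boundaries and at infinity.

Fix $\varepsilon>0$ and put $\mu=\varepsilon/(2M)$. We say that $P$ has the *entry* $(w_1,w_2)$ on a shell if there

$$P_i=\varepsilon\varphi\cdot\big(3+\chi\,w_i(\omega)\big),\qquad i=1,2 .$$

Continuous entries that are at least $-2$ define bounded, continuous, positive functions on $R^d$. The integral of $P_i$ is $3\varepsilon$ plus $\mu$ times the sum, over the shells, of the means of $w_i$.

We need two other kinds of perturbation. Suppose $Q$ has a constant entry $(0,g)$ on a shell, with $g\ge3$, and let $|h|\le\frac12$. On that shell we say that

- $P$ carries the *probe* $h$ if $P=\big((1+\chi\,h\cdot\omega)Q_1,\ Q_2\big)$;
- $P$ carries the *mark* $h$ if $P=(1+\chi\,h\cdot\omega)\,Q$.

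Both preserve continuity, positivity and the two masses of the shell, and both give $P_2>P_1$ there. A mark leaves the likelihood ratio unchanged. The pair $Q$ itself carries the mark $0$.

**Lemma 2.** On such a shell, let $P'$ carry $h$ as a probe or a mark, and let $R=R_P$. All integrals are over the shell.

(a) If $P$ carries a mark, or a probe $r$ with $r\cdot h=0$, then $\int f(R)(P'-Q)=(0,0)$ for every bounded Borel $f$.

(b) If $P$ carries a probe $r\neq0$ and $\tau<1+g/3$, then

$$\int(R-\tau)^+(P'_1-Q_1)=-c\;r\cdot h,$$

where $c>0$ does not depend on $P'$.

**Proof.** Each component of $P'-Q$ is a radial function times $h\cdot\omega$. In (a) we may assume $h\ne0$. Reflection in $h^\perp$ then preserves $R$ and changes the sign of $P'-Q$.

In (b) the integral is linear in $h$, and by (a) it vanishes for $h\perp r$. It remains to show that it is negative for $h=r$. We have

$$R=\frac{1+\chi g/3}{1+\chi\,r\cdot\omega}.$$

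Of two opposite points, the one with $r\cdot\omega<0$ has the larger value of $R$, and that value exceeds $\tau$ when $\chi$ is near 1. Pairing opposite points gives the result. ∎

## III. Prescribed Dynamics in a Finite Mixture Model

The main result will follow from a more general theorem.

**Theorem 1.** Let $d\ge1$ and $0<e_*<e^*<\min(\alpha,1-\alpha)$. Let $T$ be a homeomorphism of a nonempty compact set $\Sigma\subset[0,1]$ onto itself. Let $e:\Sigma\to[e_*,e^*]$ be continuous, with $e(Ts)\le e(s)$.

Then there are 25 pairs on $R^d$ whose convex hull $\Delta$ contains a pair $Q$ with $F(Q)=e_*$, and pairs $P^{j,s}$ ($j\in\mathbb Z/3$, $s\in\Sigma$), with the following property. Whenever $e(Ts)>e_*$, the likelihood ratio $R$ of $P^{j,s}$ satisfies $\mathcal E(R;Q)=e(s)$, and the step from $R$ is regular, with solution $P^{j+1,Ts}$.

**Proof.** Exchanging the classes if necessary, assume $\alpha\ge\frac12$. We take $d=7$ until the last step.

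*Step 1. The parameters.* Fix $\kappa$ with $e^*-e_*<\kappa<1-\alpha-e_*$. Let $K$ be large, and put $M=24$, $\mu=\kappa/K$ and $\varepsilon=48\mu$. Define continuous functions $t(s)\ge0$ and $v(s)$ by

$$e(s)=e_*+\mu\int_0^{t(s)}(K+y)\,dy,\qquad v(s)=t(T^{-1}s)\Big(1+\frac{t(s)}K\Big).\tag{2}$$

Then $t(Ts)\le t(s)\le(e^*-e_*)/\kappa<1$. Hence $t(s)\le v(s)$, and $\max v<1$ for large $K$.

Write points of $R^7$ as $\theta=(t,v,z,y_1,y_2,y_3,y_4)$, and put

$$\theta(s)=\big(t(s),\,v(s),\,t(Ts),\,s,\,s^2,\,Ts,\,(Ts)^2\big).$$

For small $\gamma>0$, all these points lie in

$$\Theta=\{\theta:\ 0\le t\le v,\quad z,y_1,\dots,y_4\ge0,\quad v+\gamma(z+y_1+\dots+y_4)\le1\},$$

which is a simplex with eight vertices.

Let $C$ be the convex hull of the compact set of points

$$\theta(s)+(0,0,0,\delta,\,2s\delta+2\delta^2,0,0),\qquad s\in\Sigma,\ |\delta|\le1 .$$

At such a point, $s'^2-2s'y_1+y_2=(s'-s-\delta)^2+\delta^2$. Therefore, for $s'\in\Sigma$,

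$$\theta\in C\ \text{ and }\ s'^2-2s'y_1+y_2=0\quad\Longrightarrow\quad\theta=\theta(s').\tag{3}$$

Let $\sigma(\omega)=\max_{\theta\in C}\theta\cdot\omega$. If $\theta(s)\cdot\omega=\sigma(\omega)$, differentiation in $\delta$ gives $\omega_4+2s\omega_5=0$. Thus

$$\theta(s)\cdot\omega<\sigma(\omega)\quad\text{for almost every }\omega.\tag{4}$$

In particular, the mean $\bar\sigma$ of $\sigma$ is positive.

*Step 2. The pairs.* Name the shells $A,B,N$ and $U_i^\pm,V_i^\pm,X_i,Y_i,Z_i$ for $i\in\mathbb Z/3$. Let $\xi$ be the distribution function of $\omega_1$ evaluated at $\omega_1$. It is continuous in $\omega$ and uniform on $[0,1]$.

The table defines $Q$, and a pair $P(j,\theta)$ for each $j\in\mathbb Z/3$ and $\theta\in\Theta$. The entry of $Q$ does not depend on the subscript of the shell. On shells not listed, $P(j,\theta)=Q$. Vectors with three coordinates are padded with zeros.

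| Shell | $Q$ | $P(j,\theta)$ |
|---|---|---|
| $A$ | $(0,K+\xi)$ | $(0,\xi-t)$ |
| $B$ | $(H,0)$ | $(0,-t\xi)$ |
| $U_j^-$ | $(0,-1)$ | $(0,-t\xi)$ |
| $V_j^-$ | $(0,-1)$ | $(0,-2+t\xi)$ |
| $U_{j-1}^-$ | $(0,-1)$ | $(H,\,-1+t\xi+Kv)$ |
| $U_j^+$ | $(0,1)$ | $(0,(1-t)\xi)$ |
| $V_j^+$ | $(0,1)$ | $(0,\,2-(1-t)\xi)$ |
| $U_{j-1}^+$ | $(0,1)$ | $(0,\,1+K+t-Kv)$ |
| $X_j$ | $(0,12)$ | probe $\rho(z,1,2)$ |
| $X_{j-1}$ | $(0,12)$ | mark $\rho(-1,t,0)$ |
| $X_{j+1}$ | $(0,12)$ | mark $\rho(0,0,1)$ |
| $Y_j$ | $(0,3)$ | probe $\rho(y_4,-2y_3,1)$ |
| $Y_{j-1}$ | $(0,3)$ | mark $\rho(1,y_1,y_2)$ |
| $Z_j$ | $(0,-\rho\bar\sigma)$ | $\big(0,\,\rho(\theta\cdot\omega-\sigma(\omega))\big)$ |
| $N$ | $(J,J+J')$ | $(J,J+J')$ |

The shells have separate roles. The excess error is made on $A$. The next pair moves mass of $Q$ from $A$ and $B$ to $U_j^\pm$, where the present discriminant takes the same values, so the move goes unseen. The shells $X_j$ and $Y_j$ impose two linear equations on the next pair. The $Z$ shells penalize parameters outside $C$, which is how finitely many components can encode an arbitrary $T$.

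Choose $\rho>0$ so that all probes and marks have length at most $\frac12$, and $\rho|\theta|\le\frac12$ on $C\cup\Theta$. Define $J,H,J'$ by

$$\begin{aligned}
e_*&=\mu\,(138+J-3\rho\bar\sigma),\\
\alpha&=\mu\,(144+J+H),\\
1-\alpha&=\mu\,(189.5+J+J'+K-3\rho\bar\sigma).
\end{aligned}$$

Since $\rho\bar\sigma\le\frac12$, as $K\to\infty$ we have

$$\mu J\to e_*,\qquad \mu H\to\alpha-e_*>\kappa,\qquad \mu J'\to1-\alpha-e_*-\kappa>0.$$

Fix $K$ so large that $J,J'>0$ and $H\ge K+1$. The right sides of the three equations are then $F(Q)$, $\int Q_1$ and $\int Q_2$. All entries in the table are at least $-2$.

The differences between the entries of $P(j,\theta)$ and those of $Q$ sum to zero over $A,B,U_{j-1}^-,U_{j-1}^+$. They also sum to zero over $U_j^-,V_j^-$ and over $U_j^+,V_j^+$. The difference on $Z_j$ has mean zero. So $P(j,\theta)$ has the correct masses.

Let $\Delta$ be the convex hull of $Q$ and the 24 pairs $P(j,\theta)$ with $\theta$ a vertex of $\Theta$. As $P(j,\theta)$ is affine in $\theta$, the members of $\Delta$ are the convex combinations

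$$\tilde P=\lambda Q+\sum_{i\in\mathbb Z/3}\lambda_iP(i,\theta_i),\qquad\theta_i\in\Theta.\tag{5}$$

Put $P^{j,s}=P(j,\theta(s))$. From now on fix $j$ and $s$ with $e(Ts)>e_*$, and write

$$P=P^{j,s},\quad P'=P^{j+1,Ts},\quad R=R_P,\quad S=\{R>1\},\quad t=t(s),\quad t'=t(Ts).$$

Thus $0<t'\le t<1$. The Appendix verifies by direct calculation that $P'\in\Delta(R)$.

*Step 3. The error of $R$.* The table and (4) give the following signs almost everywhere:

- $P_2>P_1$ on $N$, on all $U^+,V^+,X,Y$ shells, and on $A\cap\{\xi>t\}$;
- $P_2<P_1$ on $B$, on all $U^-,V^-,Z$ shells, and on $A'=A\cap\{\xi<t\}$.

The same holds for $P'$ with $t'$ in place of $t$. In particular $P'_1\neq P'_2$ almost everywhere.

The sign of $Q_2-Q_1$ agrees with that of $P_2-P_1$ except on $A'$. So the threshold 1 has error $F(Q)+\mu\int_0^t(K+y)\,dy=e(s)$. Raising the threshold cannot help, because $Q_2>Q_1$ almost everywhere on $S$.

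To treat lower thresholds, define for bounded Borel $f$

$$\psi(y)=\int_{\text{shell}}f(1+\chi y/3)\,\varepsilon\chi\varphi\,dx.\tag{6}$$

This function is the same for every shell. Take $f$ to be the indicator of $(\tau,1]$. Lowering the threshold to $\tau$ changes the error by $\int f(R)(Q_1-Q_2)$. Only $A'$ contributes negatively, and $A'$ and $B$ together contribute at least

$$\big[H-t(K+1)\big]\int_0^1\psi(-ty)\,dy\ \ge\ 0 .$$

Hence $\mathcal E(R;Q)=e(s)$.

*Step 4. The dual problem.* Let $\tilde P\in\Delta(R)$ be written as in (5). Let $t_i$ and $z_i$ be the first and third coordinates of $\theta_i$. Since $R$ is bounded,

$$\int(R-\tau)^+(\tilde P_1-Q_1)=0\qquad\text{for }\tau=1\text{ and }\tau=4.\tag{7}$$

The function $\tilde P_1-Q_1$ vanishes outside $B$ and the $U^-,X,Y$ shells. On $B$ and the $U^-$ shells we have $R\le1$. On $X_i$ and $Y_i$ with $i\ne j$, the pair $P$ carries a mark, so Lemma 2(a) applies to each term of (5). Thus only $X_j$ and $Y_j$ contribute to (7).

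On $Y_j$ we have $R\le(1+\chi)/(1-\chi/2)\le4$. Taking $\tau=4$ and applying Lemma 2(b) on $X_j$, we obtain

$$\lambda_j(t'z_j+5)+\lambda_{j+1}(t_{j+1}-t')+2\lambda_{j-1}=0.\tag{8}$$

On $A$, the entry of $\tilde P$ is $(0,\xi-\tilde t)$, where $\tilde t=\sum_i\lambda_it_i-K\lambda$. Since $t_i\le1$ and $z_j\ge0$, equation (8) gives

$$\tilde t\le\lambda_{j+1}t'-\lambda_j-\lambda_{j-1}-K\lambda .$$

So $\tilde t\le t'$, with equality only if $\lambda_{j+1}=1$. Keeping only the contribution of $A'$ to $G_S(\tilde P)$, and using the signs of $P'$ from Step 3, we find

$$G_S(\tilde P)\ \ge\ \mu\int_0^t(y-\tilde t)^+dy\ \ge\ \mu\int_0^t(y-t')^+dy\ =\ G_S(P').\tag{9}$$

By Lemma 1, $P'$ solves the dual problem.

Suppose $\tilde P$ is also a solution. Then both inequalities in (9) are equalities. Since $0<t'\le t$, the second forces $\tilde t=t'$. Hence $\tilde P=P(j+1,\theta)$ for some $\theta\in\Theta$.

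The first equality forces $\tilde P_2\le\tilde P_1$ almost everywhere on $Z_{j+1}$. By continuity, $\theta\cdot\omega\le\sigma(\omega)$ for all $\omega$. This means that $\theta\in C$.

Now take $\tau=1$ in (7). By Lemma 2(b) and (8), the contribution of $X_j$ is zero. The contribution of $Y_j$ must therefore vanish too, and Lemma 2(b) gives

$$(Ts)^2-2(Ts)y_1+y_2=0 .$$

By (3), $\theta=\theta(Ts)$. Thus $\tilde P=P'$, and the step is regular.

*Step 5. Other dimensions.* The 50 functions $P_i/\varphi$ belonging to the 25 generating pairs are continuous and bounded away from zero, and they tend to $3\varepsilon$ at infinity. Apply the normal distribution function $\Phi$ to each coordinate. The functions then extend continuously to $[0,1]^7$.

Peano's curve is a continuous map $\eta$ of $[0,1]$ onto $[0,1]^7$ which carries Lebesgue measure to Lebesgue measure [7]. For any $d\ge1$, compose the 50 functions with $x\mapsto\eta(\Phi(x_1))$ and multiply them by the standard normal density on $R^d$. The joint law of the 50 functions under the normal distribution is unchanged. That law determines all errors, all sets $\Delta(R_P)$ and the regularity of each step. ∎

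**Corollary 1.** Let $d\ge1$ and $0<e_*<e^*<\min(\alpha,1-\alpha)$. There are a set $\Delta$, the convex hull of 25 pairs on $R^d$, and a pair $Q\in\Delta$ with $F(Q)=e_*$, such that the following are equivalent for every sequence $e_0,e_1,\dots$ in $(e_*,e^*]$.

(i) The sequence is non-increasing.

(ii) For some $P^0\in\Delta$, the procedure started from $L_0=R_{P^0}$ has only regular steps, and $\mathcal E(L_n;Q)=e_n$ for all $n$.

**Proof.** That (ii) implies (i) is (1). For the converse, let $\pi$ map the Cantor set $D$ continuously onto $[e_*,e^*]$, and put

$$\Sigma=\{(c_n)\in D^{\mathbb Z}:\ \pi(c_{n+1})\le\pi(c_n)\text{ for all }n\}.$$

This is a closed subset of $D^{\mathbb Z}$, which is homeomorphic to $D$. We may therefore regard $\Sigma$ as a compact subset of $[0,1]$. Apply Theorem 1 with $T$ the left shift and $e(c)=\pi(c_0)$.

Given a non-increasing sequence, choose $c_n\in\pi^{-1}(e_n)$ for $n\ge0$ and put $c_n=c_0$ for $n<0$. Then $c\in\Sigma$ and $e(T^nc)=e_n$. Take $P^0=P^{0,c}$. ∎

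In this one problem, the errors can approach the Bayes error more slowly than any given rate. They can decrease strictly at every step and converge to any value in $[e_*,e^*)$. They can also stay at $e^*$ for any number of steps and then fall in one step arbitrarily close to $e_*$.

## IV. Procedures with Memory

The procedure with *memory* $m\ge1$ obtains $P^{n+1}$ by solving the dual problem for

$$\Delta_n=\bigcap_{\max(0,\,n-m+1)\le i\le n}\Delta(L_i).$$

Jones's procedure has memory 1. Dimension below means affine dimension.

The first theorem is an elementary dimension count. For a related finiteness theorem in convex programming see [8].

**Theorem 2.** Suppose $\dim\Delta=k\le m$, and that each dual problem met by the procedure with memory $m$ has a unique solution. Then $P^n=P^{k+1}$ for all $n\ge k+1$.

**Proof.** Suppose $P^n\in\Delta(L_n)$ for some $n\ge1$. Then $P^n\in\Delta_{n-1}\cap\Delta(L_n)\subset\Delta_n$. Also $G_S(P^n)=0$ for $S=\{L_n>1\}$. By Lemma 1, $P^{n+1}=P^n$, and the argument repeats.

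It remains to exclude the case that $P^n\notin\Delta(L_n)$ for all $1\le n\le k+1$. Put $\Gamma_n=\bigcap_{i\le n}\Delta(L_i)$. Each $\Gamma_n$ is the intersection of $\Delta$ with an affine subspace through $Q$. For $1\le n\le k$ we would have $P^n\in\Gamma_{n-1}\setminus\Gamma_n$, so $\dim\Gamma_n<\dim\Gamma_{n-1}$. This forces $\Delta(L_0)=\Delta$ and $\Gamma_k=\{Q\}$.

The intersection defining $\Delta_k$ omits at most $L_0$, so $\Delta_k=\{Q\}$. Then $P^{k+1}=Q\in\Delta(L_{k+1})$, a contradiction. ∎

In particular, two pairs would not suffice in Corollary 1. We do not claim that 25 is the least possible number. The next theorem shows that the amount of memory in Theorem 2 has the correct order.

**Theorem 3.** For each $m\ge1$ and each $\alpha$, there are numbers $0<e_*<e^*$ with the following property. For every strictly decreasing sequence $(e_n)$ in $(e_*,e^*)$, there are a compact convex set $\Delta$ of pairs on $R^{m+5}$ and pairs $Q,P^0\in\Delta$ such that:

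(i) $\dim\Delta\le4m+5$ and $F(Q)=e_*$;

(ii) the procedure with memory $m$, started from $R_{P^0}$, has only regular steps, and $\mathcal E(L_n;Q)=e_n$ for all $n$.

**Proof.** Assume $\alpha\ge\frac12$. Use $m+3$ shells, named $A,N,Y_0,\dots,Y_m$. Fix a unit vector $a\in R^{m+2}$. As before, vectors are padded with zeros.

Give $Q$ the entry $(0,a\cdot\omega)$ on $A$, the entry $(H,0)$ on $N$, and the entry $(0,3)$ on each $Y_i$. Determine $\varepsilon$ and $H>0$ by

$$3\varepsilon+3(m+1)\mu=1-\alpha,\qquad 3\varepsilon+\mu H=\alpha .$$

Let $c$ be $\mu$ times the mean of $\omega_1^+$. Put $e^*=3\varepsilon$ and $e_*=e^*-c=F(Q)$. Write $e_n=e^*-cg_n$, so that $0<g_0<g_1<\dots<1$.

Set $a_i=0$ for $i<0$. We construct $a_n\in R^{m+2}$, $n\ge0$, with

$$|a_n|=g_n,\qquad(a-a_n)\cdot a_i=0\quad(n-m\le i\le n).\tag{10}$$

Given the earlier vectors, let $W$ be the orthogonal complement of $a_{n-m},\dots,a_{n-1}$ in $R^{m+2}$. It has dimension at least 2 and contains $a-a_{n-1}$. The sphere in $a+W$ with diameter $[a_{n-1},a]$ is connected, so it contains a point $a_n$ of norm $g_n$. The vector $a-a_n$ lies in $W$ and is orthogonal to $a_n-a_{n-1}$. This gives (10).

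For $n\ge0$, write $n=(m+1)l+j$ with $0\le j\le m$, and put $b=2^{-l}$. Let $P^n$ have the entry $(0,a_n\cdot\omega)$ on $A$ and equal $Q$ on $N$. Let it carry

- the probe $\frac16(b^2,-2b,1,\,b^2/4,-b,1)$ on $Y_j$;
- the mark $\frac16(1,b,b^2,0,0,0)$ on $Y_i$ for $i<j$;
- the mark $\frac16(0,0,0,1,b,b^2)$ on $Y_i$ for $i>j$.

On $A$, the difference $P^n-Q$ is linear in $a_n-a$. Elsewhere it is linear in $(1,b,b^2)$ for each fixed $j$. So these differences span a space of dimension at most $(m+2)+3(m+1)=4m+5$. Let $\Delta$ be the convex hull of $Q$, the $P^n$, and their limit points. It is compact. A member with entry $(0,h\cdot\omega)$ on $A$ has Bayes error $e^*-c|h|$.

Put $L_n=R_{P^n}$. Off $A$, the threshold 1 gives the Bayes decision for both $Q$ and $P^n$, and the two errors there are equal. On $A$, reflection in $(a-a_n)^\perp$ preserves $L_n$ by (10), and changes the sign of $Q-P^n$. So every threshold has the same error on $A$ under $Q$ as under $P^n$, and 1 is optimal there too. Hence $\mathcal E(L_n;Q)=F(P^n)=e_n$.

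We next claim that

$$\Delta(L_n)=\operatorname{conv}\{Q,P^{n+1},\dots,P^{n+m}\}.\tag{11}$$

Let $P^{n'}$ have parameters $j',b'$. Take the inner product of the vectors that $P^n$ and $P^{n'}$ carry on $Y_j$. After multiplication by 36, it is $(b-b')^2$ if $j'>j$, it is $(b/2-b')^2$ if $j'<j$, and it is at least 2 if $j'=j$.

The inner product is thus nonnegative, and it vanishes exactly when $n<n'\le n+m$. For the limit points $b'=0$, so it is positive. First components differ from $Q_1$ only on the $Y$ shells. Lemma 2 with $\tau=1$ therefore shows that the left side of (11) is contained in the right side.

Conversely, let $n<n'\le n+m$. Then $\int f(L_n)(P^{n'}-Q)$ vanishes on each $Y$ shell by Lemma 2(a). It vanishes on $A$ by reflection in $(a-a_{n'})^\perp$, again using (10). This proves (11).

A member of (11) has $h=\lambda a+\sum_{i=1}^m\lambda_ia_{n+i}$. By (10), $h\cdot a_{n+1}=g_{n+1}^2$. So $|h|\ge g_{n+1}$, with equality only for $h=a_{n+1}$. In that case

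$$g_{n+1}^2=h\cdot a=\lambda+\sum_{i=1}^m\lambda_i\,g_{n+i}^2,$$

which forces $\lambda_1=1$. Thus $P^{n+1}$ is the unique maximizer of $F$ on $\Delta(L_n)$.

By (11), $P^{n+1}$ also belongs to the subset $\Delta_n$, so it is the unique maximizer there. Its two components differ almost everywhere because $a_{n+1}\ne0$. Every step is therefore regular. ∎

## Appendix

We show that $P'\in\Delta(R)$, in the notation of Theorem 1. Fix a bounded Borel $f$ and define $\psi$ by (6). We evaluate $\int f(R)(P'-Q)$ shell by shell.

Suppose that on some shell $P$ has the entry $(0,w(\xi))$, and that the entry of $P'$ minus the entry of $Q$ is the vector $\zeta(\xi)$. By independence of radius and direction, the shell contributes $\int_0^1\psi(w(y))\,\zeta(y)\,dy$.

By (2), $Kv(Ts)=t(K+t')$. We obtain the four contributions

$$\begin{aligned}
A:&\quad-\int_0^1\big(0,\ K+t'\big)\,\psi(y-t)\,dy,\\
B:&\quad-\int_0^1\big(H,\ t'y\big)\,\psi(-ty)\,dy,\\
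U_j^-:&\quad\int_0^1\big(H,\ t'y+t(K+t')\big)\,\psi(-ty)\,dy,\\
U_j^+:&\quad\int_0^1\big(0,\ (1-t)(K+t')\big)\,\psi((1-t)y)\,dy .
\end{aligned}$$

Their sum is zero, because

$$\int_0^1\psi(y-t)\,dy=t\int_0^1\psi(-ty)\,dy+(1-t)\int_0^1\psi((1-t)y)\,dy .$$

On $U_{j+1}^-$ and $V_{j+1}^-$, the pair $P$ has the same entry $(0,-1)$, and the two differences $\zeta$ are opposite. These contributions cancel. The same holds for $U_{j+1}^+$ and $V_{j+1}^+$.

On $Z_{j+1}$, the function $R$ is radial and the difference of entries has mean zero. So this shell contributes nothing.

On $X_j$ and $Y_j$, the probe of $P$ is orthogonal to the mark of $P'$:

$$(t',1,2)\cdot(-1,t',0)=0,\qquad\big((Ts)^2,-2Ts,1\big)\cdot\big(1,Ts,(Ts)^2\big)=0 .$$

On the other $X$ and $Y$ shells, $P$ carries a mark. By Lemma 2(a), none of these six shells contributes. On all remaining shells $P'=Q$. Hence $\int f(R)(P'-Q)=(0,0)$.

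## REFERENCES

[1]. L. K. Jones, "Some General Principles for the Dual Problem to Statistical Classification", Technical Note 1980-55, Lincoln Laboratory, M.I.T. (1980).

[2]. P. D. Grünwald and A. P. Dawid, "Game Theory, Maximum Entropy, Minimum Discrepancy and Robust Bayesian Decision Theory", Ann. Statist. 32, pgs. 1367-1433 (2004).

[3]. F. Farnia and D. Tse, "A Minimax Approach to Supervised Learning", arXiv:1606.02206 (2016).

[4]. K. Bondugula, S. Mazuelas and A. Pérez, "Efficient Learning of Minimax Risk Classifiers in High Dimensions", arXiv:2306.06649 (2023).

[5]. A. Greenbaum, V. Pták and Z. Strakoš, "Any Nonincreasing Convergence Curve is Possible for GMRES", SIAM J. Matrix Anal. Appl. 17, pgs. 465-469 (1996).

[6]. L. Devroye, "Any Discrimination Rule Can Have an Arbitrarily Bad Probability of Error for Finite Sample Size", IEEE Trans. Pattern Anal. Mach. Intell. 4, pgs. 154-157 (1982).

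[7]. S. C. Milne, "Peano Curves and Smoothness of Functions", Adv. in Math. 35, pgs. 129-157 (1980).

[8]. D. W. Hearn, S. Lawphongpanich and J. A. Ventura, "Finiteness in Restricted Simplicial Decomposition", Oper. Res. Lett. 4, pgs. 125-130 (1985).
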